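# Exact Last-Iterate Exponents of Primal-Dual Algorithms on a Fixed Convex-Concave Saddle-Point Problem

Claude

*Autonomous unpublished manuscript*

**Abstract** Constant step-size primal-dual methods reduce the KKT residual at the rate $k^{-1/2}$, and this exponent is tight when the problem may change with $k$. We show that no fixed finite-dimensional problem stays that hard. If a convex-concave problem has at most $n$ primal variables or at most $n$ dual variables, then the last-iterate residual falls below $k^{-\alpha}$ infinitely often, for every
$$\alpha<\alpha_n:=\min_{q\ge1}\frac{q^n+2}{2(q^{n-1}+1)}.$$
Here $\alpha_1=\alpha_2=\alpha_3=3/4$ and $\alpha_n-\frac12\sim\frac{\log n}{2n}$. The coupling may be non-bilinear, no error bound is assumed, and the guarantee is uniform over starting points in a ball. For every $n$ the exponent is optimal, already for $n$ linear equality constraints. For $n\ge4$ a single orbit shows this. The upper bound covers the constant-parameter method of Zhu, Liu, and Tran-Dinh, PDHG, and the extragradient method. For averaged fixed-point iterations in $\mathbb R^{2n+1}$, the optimal exponent is again $\alpha_n$.

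**Keywords** Convex-concave saddle-point · last-iterate convergence · primal-dual algorithms · proximal point method · lower bounds

**Mathematics Subject Classification** 90C25 · 90C47 · 47H05

## 1 Introduction

We study the long-run behavior of first-order methods on one fixed instance of
$$\min_{x\in\mathbb R^p}\max_{y\in\mathbb R^m}\big\{\mathcal L(x,y):=F(x)+\langle g(x),y\rangle-H^*(y)\big\},\tag{SP}$$
where $F=f+h$ and $H$ are convex, $f$ is smooth, and $g$ may be nonlinear. Zhu, Liu, and Tran-Dinh [23] developed single-loop algorithms for (SP). With constant parameters, their first algorithm is
$$\begin{cases}y^{k+1}:=\operatorname{prox}_{\rho H^*}\big(\tilde y^k+\rho g(x^k)\big),\\ x^{k+1}:=\operatorname{prox}_{\beta h}\big(x^k-\beta[\nabla f(x^k)+g'(x^k)^\top y^{k+1}]\big),\\ \tilde y^{k+1}:=\tilde y^k+\eta\big[g(x^{k+1})-g(x^k)+\tfrac1\rho(y^{k+1}-\tilde y^k)\big].\end{cases}\tag{PD}$$
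For $\eta=\rho$ and $f=0$, this is the method of [14]. If $g$ is also linear, it is PDHG [7].

Worst-case bounds let the instance depend on the iteration counter $k$. In practice the instance is fixed, and $k$ eventually exceeds its dimension. To describe this regime, [21, 23] write
$$u_k=\underline o(v_k)\quad\text{if}\quad\liminf_{k\to\infty}u_k/v_k=0,$$
and they gain a factor $\sqrt{\log k}$ over the worst-case rates of their accelerated variants. That gain comes from a summability argument in which the dimension plays no role. We ask what finite dimension actually contributes, and we answer the question for constant step-size methods.

**Limitation of existing work.** The available theory leaves three gaps.

- *Upper bounds.* Without further assumptions, the residuals are only known to be square-summable. This gives $o(k^{-1/2})$ for averaged iterations [10] and $\underline o((k\log k)^{-1/2})$ in general, but no exponent above $1/2$.
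- *Lower bounds.* The matching examples either change with the horizon [12, 13] or are infinite-dimensional [10].
- *Regularity.* Larger exponents are known under error bounds [3], and they depend on the particular problem.

**Our approach.** We combine four ideas.

- First, we compare each method with exact proximal point orbits, which turns the question into one about the problem alone.
- Second, an orbit that is still slow at time $k$ must rotate, with period at least about $\sqrt k$. Since periods must grow, a problem that is always slow needs infinitely many rotations.
- Third, convexity-concavity forces two rotations with different periods into almost orthogonal dual directions, unless their amplitudes are small. Counting directions gives an extremal problem whose value is $\alpha_n$.
- Finally, we realize the extremal schedule with a convex function. One slowly drifting coordinate supplies the convexity needed to change periods.

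**Our contributions.** Table 1 lists some values of $\alpha_n$.

(a) **A polynomial gain on every problem.** For $\alpha<\alpha_{\min\{p,m\}}$, the last iterates of (PD) have KKT residual $\underline o(k^{-\alpha})$. A good horizon occurs in every interval $[N,N^\Lambda]$ with $N\ge\Lambda$. The constant $\Lambda$ depends only on $\alpha$, $\min\{p,m\}$, and the step-size margin (Theorems 1 and 2).

(b) **Optimality.** For every $m$, this guarantee fails if $\alpha>\alpha_m$. For $m\ge4$, one orbit on one problem has residual at least $k^{-\alpha}$ for *all* large $k$ (Theorem 3).

(c) **Monotone inclusions.** The same statements hold for the proximal point method in $\mathbb R^{2n+1}$ with exponent $\alpha_n$. The upper bound extends to all averaged iterations (Theorems 2 and 4).

**Table 1** The optimal exponent.

| $n$ | 1, 2, 3 | 4 | 5 | 10 | 100 |
|---|---|---|---|---|---|
| $\alpha_n$ | 3/4 | 0.7429 | 0.7294 | 0.6649 | 0.5285 |

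**Comparison.** Accelerated and anchored methods attain $O(1/k)$ [4, 15, 23], and we do not improve on them. Our results concern the unmodified methods, for which the best general exponent was $1/2$. The limit inferior in (a) cannot be replaced by a limit, even for $m=1$ (Remark 1).

**Paper structure.** Section 2 collects assumptions and tools. Sections 3 and 4 state the upper and lower bounds. Section 5 treats cone constraints, Section 6 reviews related work, and Section 7 concludes. The proofs are in the appendices.

## 2 Fundamental Assumptions and Mathematical Tools

### 2.1 Basic notation and concepts

For a maximally monotone operator $A$, let $J:=(I+A)^{-1}$ and $\operatorname{res}(z):=\operatorname{dist}(0,A(z))$; see [1] for background. A *saddle operator* is $A=\partial_x\mathcal L\times\partial_y(-\mathcal L)$, where $\mathcal L$ is any closed proper convex-concave function. It is maximally monotone [17]. We write its values as $a=(a^x,a^y)$.

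Let $\mathcal A_n$ consist of the operators of the following two types:

(i) saddle operators on $\mathbb R^p\times\mathbb R^m$ with $\min\{p,m\}\le n$;

(ii) maximally monotone operators on $\mathbb R^d$ with $d\le2n+1$.

The letters $c,C$ denote positive constants that may change from line to line, and $u\asymp v$ means $cv\le u\le Cv$.

### 2.2 Fundamental assumptions

**Assumption 1** Problem (SP) has a saddle point $z^\star=(x^\star,y^\star)$. The functions $h,H$ are proper, closed, and convex, and $f$ is convex and $L_f$-smooth. The map $g$ is $C^1$, and is $M_g$-Lipschitz on $\operatorname{dom}h$. For $y\in\operatorname{dom}H^*$, the function $\langle y,g(\cdot)\rangle$ is convex, and is $L_g\|y\|$-smooth on $\operatorname{dom}h$.

The saddle operator of (SP) is $A(x,y)=\big(\partial F(x)+g'(x)^\top y\big)\times\big(\partial H^*(y)-g(x)\big)$, so $\operatorname{res}$ is the KKT residual.

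**Assumption 2** We have $x^0\in\operatorname{dom}h$ and $\frac1\beta\|x^0-x^\star\|^2+\frac1\eta\|\tilde y^0-y^\star\|^2\le R^2$. Moreover, $0<\eta\le\rho$ and
$$\beta(\bar L+\rho M_g^2)<1,\qquad\bar L:=L_f+L_g\big[\|y^\star\|+(\sqrt\eta+\rho\sqrt\beta M_g)R\big].$$

This includes the parameters of [23, Theorem 1]. In the variables $x/\sqrt\beta$ and $y/\sqrt\eta$, both (PD) and the assumptions keep their form, with parameters $(\beta,\eta,\rho)$ replaced by $(1,1,\rho/\eta)$. Residuals change only by constant factors. *We therefore take $\beta=\eta=1$ and $\rho\ge1$ from now on.*

### 2.3 A common description of the algorithms

Let $\theta\in(0,1]$ and $\delta_k:=\|\hat z^{k+1}-z^k\|$. We call $\{(z^k,\hat z^{k+1})\}$ a *$\theta$-proximal sequence* for $A$ if, for all $k$ and all $b\in A(w)$,
$$\|z^{k+1}-w\|^2\le\|z^k-w\|^2-\theta\delta_k^2-2\langle b,\hat z^{k+1}-w\rangle.\tag{1}$$
In particular, the distance from $z^k$ to any zero of $A$ is nonincreasing.

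Put $a:=z^k-z^{k+1}$. Expanding squares shows that (1) holds if, for some $\varepsilon_k\ge0$ and all $b\in A(w)$,
$$\langle a-b,\hat z^{k+1}-w\rangle\ge-\varepsilon_k,\qquad\|\hat z^{k+1}-z^{k+1}\|^2+2\varepsilon_k\le(1-\theta)\delta_k^2.\tag{2}$$
This is the hybrid proximal extragradient condition of Solodov and Svaiter [19]. It holds for the extragradient and Tseng methods with constant step-size below $1/L$, once the step-size is absorbed into $A$ [16].

It also holds for every averaged iteration. Such an iteration has the form $z^{k+1}=z^k+\lambda(Jz^k-z^k)$ with $\lambda\in(0,2)$. It satisfies (2) for $\lambda A$, with $\hat z^{k+1}=Jz^k$, $\varepsilon_k=0$, and $\theta=\lambda(2-\lambda)$.

**Lemma 1** *Under Assumptions 1 and 2, the points $z^k:=(x^k,\tilde y^k)$ and $\hat z^{k+1}:=(x^{k+1},y^{k+1})$ of (PD) form a $\theta$-proximal sequence with $\theta:=\min\{1-\bar L-\rho M_g^2,\,1/\rho\}$. Moreover, $\operatorname{res}(\hat z^{k+1})\le3\delta_k$.*

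**Lemma 2** *We have $\alpha_n=3/4$ for $n\le3$. For $n\ge4$, the minimum defining $\alpha_n$ is attained at the root $q\in(1,2)$ of $q^n+nq=2(n-1)$, and*
$$\alpha_n=\frac{nq}{2(n-1)}\in\Big(\frac12,\frac34\Big),\qquad\alpha_nq^{n-1}>1,\qquad\alpha_n=\frac12+\frac{1+\log n}{2n}+O\Big(\frac{\log^2n}{n^2}\Big).$$

*Proof* Both lemmas are proved in Appendix A. □

## 3 Our First Result: Faster Rates on Every Problem

For a zero $z^\star$ of $A$, define
$$\Gamma_R(k):=\sup\big\{\|J^kz-J^{k-1}z\|:\ \|z-z^\star\|\le R\big\}.$$
The classical bound is $\Gamma_R(k)\le R/\sqrt k$ [5].

**Theorem 1** *Let $n\ge1$ and $\alpha<\alpha_n$. There is $\Lambda=\Lambda(n,\alpha)$ with the following property. For every $A\in\mathcal A_n$, every zero $z^\star$, every $R>0$, and every integer $N\ge\Lambda$, some $k\in[N,N^\Lambda]$ satisfies $\Gamma_R(k)\le Rk^{-\alpha}$.*

*Proof* See Appendix B.1. □

The good horizons belong to the problem. One horizon serves all starting points and all methods with a given $\theta$.

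**Theorem 2** *Let $n\ge1$, $\alpha<\alpha_n$, and $\theta\in(0,1]$. There is $\Lambda=\Lambda(n,\alpha,\theta)$ such that, for $A,z^\star,R$ as above and every integer $N\ge\Lambda$, some $K\in[N,N^\Lambda]$ satisfies*
$$\frac1K\sum_{k=K}^{2K-1}\delta_k^2\le\frac{R^2}{K^{2\alpha}}\tag{3}$$
*for every $\theta$-proximal sequence with $\|z^0-z^\star\|\le R$.*

*Consequently, under Assumptions 1 and 2, the iterates of (PD) satisfy*
$$\operatorname{res}(x^k,y^k)=\underline o(k^{-\alpha})\qquad\text{for every }\alpha<\alpha_{\min\{p,m\}}.$$

*Proof* See Appendix B.2. □

Theorem 2 also applies to Douglas–Rachford splitting. ADMM with $m$ coupling equations is such an iteration in $\mathbb R^m$ [11]. Hence, if that iteration has a fixed point and $m\le7$, its fixed-point residual is $\underline o(k^{-\alpha})$ for every $\alpha<3/4$.

## 4 Our Second Result: Matching Lower Bounds

The hard instances have the form
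$$\min\{F(x):\ Bx=0\},\qquad x\in\mathbb R^{2m+1},\quad B\in\mathbb R^{m\times(2m+1)}.\tag{4}$$
This is (SP) with $f=0$, $h=F$, $g(x)=Bx$, and $H^*=0$.

**Theorem 3** *Let $m\ge1$, $\alpha>\alpha_m$, $\rho\ge1$, and $M_g>0$. There is an instance of (4), with $F$ convex and Lipschitz, $\|B\|=M_g$, and a saddle point at the origin, on which (PD) behaves as follows.*

(a) *If $m\ge4$, one starting point gives $\operatorname{res}(x^k,y^k)\ge k^{-\alpha}$ for all large $k$.*

(b) *If $m\le3$, then for every $R>0$ and all large $N$, some starting point of norm at most $R$ gives $\operatorname{res}(x^k,y^k)\ge N^{-\alpha}$ for $1\le k\le N$.*

*Hence, for every $m$, the threshold $\alpha_m$ in (3) cannot be increased.*

*Proof* See Appendix C.1. □

**Theorem 4** *For $m\ge1$ and $\alpha>\alpha_m$, there is a maximally monotone operator $A$ on $\mathbb R^{2m+1}$ with $0\in A(0)$ for which the iteration $z^k=Jz^{k-1}$ satisfies the corresponding statement (a) or (b), with $\|z^k-z^{k-1}\|$ in place of the residual.*

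*Proof* See Appendix C.2. □

**Remark 1** The instance in Theorem 3(a) consists of $m$ blocks that take turns being slow. If we keep only one block, the same proof gives a problem with one constraint whose residual is at least $ck^{-\alpha}$ infinitely often. Since $\alpha_m\to1/2$, no rate $O(k^{-\alpha})$ with $\alpha>1/2$ holds on all problems with one constraint.

**Remark 2** The proof of Theorem 3(a) needs only the two inequalities in (14). They also hold for $m=2$, $q=2^{1/3}$, $\alpha>2^{-1/3}$, and for $m=3$, $q=2^{1/5}$, $\alpha>2^{-2/5}$. Thus two linear constraints already allow one PDHG orbit to have residual at least $k^{-0.8}$ for all large $k$.

## 5 Application to Cone Constrained Convex Optimization

The residual controls the criteria used in [23]. Let $\mathcal P(x):=\sup_y\mathcal L(x,y)$ and $\mathcal D(y):=\inf_x\mathcal L(x,y)$, with common optimal value $\mathcal P^\star$. For a closed convex cone $\mathcal K$, taking $H^*$ to be the indicator of $\mathcal K^*$ gives
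$$F^\star:=\min\{F(x):\ g(x)\in-\mathcal K\}.\tag{CP}$$

**Theorem 5** *Let Assumptions 1 and 2 hold, and let $\alpha<\alpha_{\min\{p,m\}}$. At the last iterates of (PD), the following quantities are $\underline o(k^{-\alpha})$:*

(a) *$\mathcal P(x^k)-\mathcal P^\star$, if $H$ is Lipschitz;*

(b) *$\mathcal P^\star-\mathcal D(y^k)$, if $F^*$ is Lipschitz;*

(c) *$\max\{|F(x^k)-F^\star|,\ \operatorname{dist}(g(x^k),-\mathcal K)\}$, for problem (CP).*

*Proof* See Appendix D. □

For a convex program with at most three smooth constraints, (c) holds for every $\alpha<3/4$, whatever the number of variables.

## 6 A Brief Overview on Related Work

**Worst-case rates.** The $O(k^{-1/2})$ bound for the proximal point method goes back to Brézis and Lions [5]. Gu and Yang [13] found the exact constant, attained by a planar rotation whose angle depends on $k$. For the extragradient method, the last-iterate rate is $\Theta(k^{-1/2})$ [6, 12]. Horizon-dependent examples also rule out an $O(1/k)$ KKT residual for averaged ADMM iterates [8]. Theorem 1 shows that, in bounded dimension, worst-case examples for the proximal point method must depend on the horizon.

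**Rates on a fixed instance.** Davis and Yin [10] proved $o(k^{-1/2})$ for averaged iterations and showed that the exponent is sharp in infinite dimension. The $\underline o$ rates of [21, 23] prompted our question. The closest earlier separations between finite and infinite dimension that we know concern convex minimization, where orbits cannot rotate. There, bounded gradient curves have finite length in finite dimension [9], and Siegel and Wojtowytsch [18] compare the possible decay profiles in the two settings. Those differences do not change the polynomial exponent.

**Constructions.** Prescribing an orbit and then recovering a function or operator by interpolation is a standard technique [20]. Recent fixed-instance uses include [2, 22]. Our upper bound uses a dyadic decomposition of Littlewood–Paley type. To our knowledge, the orthogonality estimate in Lemma 3 and the exponents $\alpha_n$ are new.

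## 7 Conclusions

On a fixed problem, finite dimension improves the $\underline o$ rate of constant step-size methods by a power of $k$. With $m$ dual variables and no restriction on $p$, the optimal exponent, uniformly over starting points in a ball, is $\alpha_m$.

Some cases remain open. For a single orbit with $m\le3$, we have not shown that $3/4$ is optimal. Our saddle-point examples need $p\ge2m+1$. For monotone operators in even dimension $d\ge8$, we only locate the optimal exponent between $\alpha_{d/2}$ and $\alpha_{d/2-1}$.

## A Preliminary Lemmas

### A.1 Proof of Lemma 1

Suppose inductively that $\|z^k-z^\star\|\le R$. As in [23], the identity $y^\star=\operatorname{prox}_{\rho H^*}(y^\star+\rho g(x^\star))$ gives $\|y^{k+1}-y^\star\|\le(1+\rho M_g)R$. Hence $\psi:=f+\langle y^{k+1},g(\cdot)\rangle$ is convex, and is $\bar L$-smooth on $\operatorname{dom}h$.

For $a:=z^k-z^{k+1}$, the updates give
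$$a^x\in\partial h(x^{k+1})+\nabla\psi(x^k),\qquad a^y\in\partial H^*(y^{k+1})-g(x^{k+1}).$$
Therefore, for $w=(x,y)$ and $b\in A(w)$,
$$\langle b,\hat z^{k+1}-w\rangle\le\mathcal L(x^{k+1},y)-\mathcal L(x,y^{k+1})\le\langle a,\hat z^{k+1}-w\rangle+\tfrac{\bar L}2\|a^x\|^2.$$

With $e:=y^{k+1}-\tilde y^k$, convexity of the squared norm yields
$$\|\hat z^{k+1}-z^{k+1}\|^2=\big\|(1-\tfrac1\rho)e-[g(x^{k+1})-g(x^k)]\big\|^2\le(1-\tfrac1\rho)\|e\|^2+\rho M_g^2\|a^x\|^2.$$
Since $\delta_k^2=\|a^x\|^2+\|e\|^2$, condition (2) holds with $\varepsilon_k=\frac{\bar L}2\|a^x\|^2$. This gives (1) and closes the induction.

Finally, $\|a\|\le2\delta_k$, so $\operatorname{res}(\hat z^{k+1})\le\|a\|+\bar L\|a^x\|\le3\delta_k$. □

### A.2 Proof of Lemma 2

The derivative of the quotient has the sign of $q^n+nq-2(n-1)$. This expression is increasing and equals $3-n$ at $q=1$, which identifies the minimizer. At an interior minimizer, the quotient equals the ratio of the derivatives of its numerator and denominator, namely $nq/(2(n-1))$.

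Suppose that $n\ge4$ and $\alpha_nq^{n-1}\le1$. Then $q^n\le2(1-1/n)$, and the equation for $q$ gives $q\ge2(1-1/n)^2$. For $n=4$ this contradicts $(9/8)^4>3/2$. For $n\ge5$ it contradicts $1.28^5>2$.

Finally, $q^n=n(2-q)-2\le n$ gives $q=1+O(\log n/n)$. Thus $q^n=n-O(\log n)$, and the expansion follows. □

## B Technical Proofs in Section 3

### B.1 Proof of Theorem 1

By translation and scaling, take $z^\star=0$ and $R=1$. We may assume $1/2<\alpha<\alpha_n\le3/4$. For type (i), exchange the players if necessary so that $m\le n$. Call $k$ *slow* if $\Gamma_1(k)>k^{-\alpha}$.

We use two lemmas, which are proved after the theorem.

**Lemma 3** *There are absolute constants $k_0,c,C$ with the following property. To each slow $k\ge k_0$ one can attach an integer $\ell_k\in[c\sqrt{k/\log k},\,k]$ and a random set $\mathcal U_k$ of unit vectors such that:*

(a) *For type (i), $\mathcal U_k$ consists of one vector in $\mathbb R^m$. For type (ii), it consists of two vectors $u_1,u_2\in\mathbb R^d$ with $|\langle u_1,u_2\rangle|\le k^{-1/9}$.*

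(b) *If the sets for two such horizons $k,k'$ are drawn independently, then*
$$\mathbb E\sum_{u\in\mathcal U_k,\,u'\in\mathcal U_{k'}}|\langle u,u'\rangle|\le C(\log k\log k')^4\Big[\frac{\ell_{k'}}{\ell_k}+\frac{(kk')^\alpha}{\ell_k\min\{k,k'\}}\Big].\tag{5}$$

**Lemma 4** *Let $1/2<\alpha<1$, and let $w(t)\ge t/2$ for $t=1,2,\dots$. Say that $s$ and $t$ conflict if*
$$w(s)\ne w(t)\quad\text{and}\quad\max\{w(s),w(t)\}+\min\{s,t\}>\alpha(s+t).$$
*If no $n+1$ integers conflict pairwise, then $\alpha\ge\alpha_n$.*

*Proof of Theorem 1.* Suppose the theorem fails. Then for each integer $\nu$ there are $A_\nu\in\mathcal A_n$ and $N_\nu\ge\nu$ such that $N_\nu,N_\nu^2,\dots,N_\nu^\nu$ are all slow for $A_\nu$. After passing to a diagonal subsequence, all $A_\nu$ have the same type, and for every $t$ the limit
$$w(t):=\lim_\nu\frac{\log\ell_{N_\nu^t}}{\log N_\nu}\in[t/2,\,t]$$
exists.

Lemma 4 supplies $n+1$ pairwise conflicting integers. Order each pair so that $w(s)>w(t)$, and apply (5) with $k=N_\nu^s$ and $k'=N_\nu^t$. The right-hand side tends to zero.

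For large $\nu$ we therefore obtain $n+1$ unit vectors in $\mathbb R^m$, or $2n+2$ unit vectors in $\mathbb R^d$, whose Gram matrix is strictly diagonally dominant. They are linearly independent, which contradicts $m\le n$ or $d\le2n+1$. □

*Proof of Lemma 3.* **Step 1: a stretch of nearly constant speed.** Take an orbit $z_t=Jz_{t-1}$ in the unit ball that witnesses slowness, and put $a_t:=z_{t-1}-z_t\in A(z_t)$. Monotonicity gives
$$\|a_{t+1}-a_t\|^2\le\|a_t\|^2-\|a_{t+1}\|^2.\tag{6}$$

Let $K:=\lfloor(k-1)/\lceil\log_2k\rceil\rfloor$. Since $\|a_1\|\le1$ and $\|a_k\|>1/k$, the speed falls by at most a factor 2 over some $K$ consecutive steps within $[1,k]$. Shift the indices so that these steps start at $0$, and let $v:=\|a_0\|$. Then
$$v\ge k^{-\alpha},\qquad\|a_t\|\le v\ \ (t\ge0),\qquad\|a_t\|\ge v/2\ \ (0\le t\le K).$$
In Steps 2–4, $\mathbb E$ denotes the average over $t\in\{1,\dots,K\}$.

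**Step 2: the dual variable moves.** For type (i), with $a\in A(z)$ and $a'\in A(z')$, define
$$Q(z,z'):=\mathcal L(z')-\mathcal L(z)-\langle a^x,x'-x\rangle-\langle a'^y,y-y'\rangle.$$
Bounding $\mathcal L(x',y)$ from both sides by subgradient inequalities gives $Q\ge0$. Also $Q(z,z')+Q(z',z)=\langle a-a',z-z'\rangle$. Hence
$$0\le Q(z,z')\le\langle a-a',z-z'\rangle.\tag{7}$$

The inequality $Q(z_t,z_{t-1})\ge0$ reads
$$\|a_t^x\|^2\le\langle a_{t-1}^y,a_t^y\rangle+\mathcal L(z_{t-1})-\mathcal L(z_t).$$
Moreover, $Q(z_0,z_K)\ge0$ gives $\mathcal L(z_0)-\mathcal L(z_K)\le4v$. Averaging over $t$, we get $v^2/4\le2v\,\mathbb E\|a^y\|+4v/K$.

Let $\Pi$ be the projection onto the dual coordinates for type (i), and the identity for type (ii). Since $Kv\ge ck^{1/4}/\log k$, in both cases $\mathbb E\|\Pi a\|\ge v/9$ for large $k$.

**Step 3: selecting a period.** Define the commuting operators
$$(D_\ell u)_t:=u_{t+\ell}-u_t,\qquad(S_\ell u)_t:=\frac1\ell\sum_{i=1}^\ell u_{t+i}.$$
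They satisfy $D_\ell z=-\ell S_\ell a$ and $S_{2\ell}=S_\ell(I+D_\ell/2)$.

By (6) and the Cauchy–Schwarz inequality, $\mathbb E\|a_{t+i}-a_t\|\le iv/\sqrt K$. For $\ell_0:=\lfloor\sqrt K/40\rfloor$, it follows that
$$\mathbb E\|\Pi S_{\ell_0}^2a\|\ge v/9-v/20\ge v/17.$$
On the other hand, $\|(S_\ell^2a)_t\|\le2/\ell\le v/34$ when $\ell\ge68/v$. Telescoping over $\ell=2^i\ell_0$ yields an integer $\ell=\ell_k\in[\ell_0,68/v]$ with
$$\mathbb E\|\Pi(S_{2\ell}^2-S_\ell^2)a\|\ge cv/\log k.$$

Write $D,S$ for $D_\ell,S_\ell$, and put
$$U:=DS^2a=-\tfrac1\ell D^2Sz,\qquad V:=D^2Sa=-\tfrac1\ell D^3z.\tag{8}$$
We have $((S_{2\ell}^2-S_\ell^2)a)_t=\frac34U_t+\frac14U_{t+\ell}$. Also $\|U_t\|\le2v$ and $\ell/K\le Ck^{-1/4}\log k$. Hence $\mathbb E\|\Pi U\|\ge cv/\log k$. It follows that $\|\Pi U_t\|\ge cv/\log k$ on a set $\mathcal T\subset\{1,\dots,K\}$ of density at least $c/\log k$.

For type (i), let $\mathcal U_k$ consist of the normalization of $\Pi U_t$, with $t$ uniform in $\mathcal T$.

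**Step 4: a second direction for type (ii).** Each operator in (8) has the form $(\phi u)_t=\sum_{i=0}^{3\ell}\phi_iu_{t+i}$, with $\sum\phi_i=0$ and $\sum|\phi_i|\le8$. Each satisfies $\|(\phi a)_t\|\le8v$ and $\|(\phi z)_t\|\le4\ell v$.

For two such operators and two orbits, the zero sums give
$$\langle(\chi a)_s,(\phi z')_t\rangle+\langle(\chi z)_s,(\phi a')_t\rangle=-\sum_{i,j}\chi_i\phi_j\langle a_{s+i}-a'_{t+j},z_{s+i}-z'_{t+j}\rangle.\tag{9}$$
All inner products on the right are nonnegative. For a single orbit, telescoping gives
$$\sum_{t=1}^K\langle a_{t+i}-a_{t+j},z_{t+i}-z_{t+j}\rangle\le\tfrac12\|z_i-z_j\|^2\le C\ell^2v^2.$$

Apply (9) with $z'=z$, $s=t$, $\chi=D^2S$, and $\phi\in\{D^2S,DS^2\}$. Dividing by $\ell$, we obtain
$$\mathbb E\big[|\langle U_t,V_t\rangle|+(\|U_t\|^2-v\|V_t\|)_+\big]\le C\ell v^2/K.$$
By Markov's inequality, the bracket exceeds $k^{-1/8}v^2$ on a set of density at most $Ck^{-1/8}\log k$. Remove that set from $\mathcal T$.

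The remaining set still has density at least $c/\log k$, and on it $\|V_t\|\ge cv/\log^2k$. Let $\mathcal U_k$ consist of the normalizations of $U_t$ and $V_t$, with $t$ uniform in this set. This proves (a).

**Step 5: two horizons.** Use primes for the objects attached to $k'$. For any $w$ in the unit ball,
$$\sum_{s=1}^K\langle a_{s+i},z_{s+i}-w\rangle\le\tfrac12\|z_i-w\|^2\le2,$$
and likewise for the primed orbit. So each inner product on the right of (9) has mean at most $2/K+2/K'$ over $1\le s\le K$ and $1\le t\le K'$.

For type (ii), take $Y\in\{U,V\}$ and $Y'\in\{U',V'\}$. By (8), we can write $\chi z=-\ell Y$ and $\phi a'=Y'$. Then (9) gives
$$\frac\ell{KK'}\sum_{s,t}|\langle\Pi Y_s,\Pi Y'_t\rangle|\le C\ell'vv'+\frac C{\min\{K,K'\}}.\tag{10}$$

For type (i), take $Y=U$ and $Y'=U'$, and replace (9) by
$$\langle(\chi a^x)_s,(\phi x')_t\rangle+\langle(\chi y)_s,(\phi a'^y)_t\rangle=-\sum_{i,j}\chi_i\phi_jQ(z_{s+i},z'_{t+j}).$$
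By (7), this again gives (10).

Restricting (10) to $\mathcal T\times\mathcal T'$ and normalizing the vectors costs a factor $C(\log k\log k')^3/(vv')$. Since $vv'\ge(kk')^{-\alpha}$, this proves (5). □

*Proof of Lemma 4.* Put $t_0:=1$. For $i\ge1$, define
$$s_i:=t_{i-1}+1,\qquad t_i:=\max\{t:\ w(t)=w(s_i)\}.$$
The maximum exists because $w(t)\ge t/2$. The $t_i$ increase strictly, and the values $w(s_i)=w(t_i)\ge t_i/2$ are distinct.

For $1\le j<i$, say that $i$ *covers* $j$ if $\alpha s_i-t_i/2<(1-\alpha)t_j$. In that case $w(s_i)+t>\alpha(s_i+t)$ for every $t\ge t_j$. If $n$ indices $i$ covered the same $j$, then $t_j$ and the corresponding $s_i$ would conflict pairwise. Hence each $j$ is covered at most $n-1$ times.

The indices covered by $i$ form an interval $\{j:\ j_i<j<i\}$, where $0\le j_i\le i-1$. The index $1$ is covered only finitely often, so $j_i\ge1$ for all large $i$. For these $i$,
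$$\alpha s_i-t_i/2\ge(1-\alpha)t_{j_i}.$$
Set $X_i:=\log(t_i/t_{i-1})$ and $Y_i:=\sum_{j_i<j<i}X_j=\log(t_{i-1}/t_{j_i})$. Dividing by $t_{i-1}$ gives
$$\tfrac12e^{X_i}+(1-\alpha)e^{-Y_i}\le\alpha+\alpha/t_{i-1}.$$

The covering bound gives $\sum_{i\le I}Y_i\le(n-1)\sum_{i\le I}X_i$. Put $q_I:=\exp(\frac1I\sum_{i\le I}X_i)\ge1$. Averaging and applying Jensen's inequality, we find
$$q_I/2+(1-\alpha)q_I^{1-n}\le\alpha+o(1).$$
Thus $\{q_I\}$ is bounded, and any limit point $q$ satisfies $\alpha\ge\frac{q^n+2}{2(q^{n-1}+1)}\ge\alpha_n$. □

### B.2 Proof of Theorem 2

Fix $t$, and let $w_j:=J^jz^t$ and $b_j:=w_j-w_{j+1}\in A(w_{j+1})$. Applying (1) at step $t+j$ with the pair $(w_{j+1},b_j)$ gives
$$\|z^{t+j+1}-w_{j+1}\|^2\le\|z^{t+j}-w_j\|^2-\|b_j\|^2-\theta\delta_{t+j}^2+2\|b_j\|\delta_{t+j}.$$
For $j=0$, this yields $\|b_0\|\le2\delta_t$ and $\delta_t\le2\|b_0\|/\theta\le2R/\theta$.

The norms $\|b_j\|$ are nonincreasing, and $\|b_j\|\le\Gamma_R(k)$ for $j\ge k$. Use $2\|b_j\|\delta_{t+j}\le\frac\theta2\delta_{t+j}^2+\frac2\theta\|b_j\|^2$ and sum over $j$. For all $k,L\ge1$,
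$$\sum_{j=0}^{L-1}\delta_{t+j}^2\le\frac4{\theta^2}\big(4k\delta_t^2+L\,\Gamma_R(k)^2\big).\tag{11}$$

With $L:=\lceil32k/\theta^2\rceil$, some $t'\in[t,t+L)$ therefore satisfies $\delta_{t'}^2\le\frac12\delta_t^2+4\theta^{-2}\Gamma_R(k)^2$. Starting from $t=0$, repeat this $\lceil2\log_2k\rceil$ times. We reach an index $t\le K:=L\lceil2\log_2k\rceil$ with
$$\delta_t^2\le C_\theta\big(\Gamma_R(k)^2+R^2/k^2\big).$$
One more application of (11), with length $2K$, gives the same bound for the left-hand side of (3), with a larger $C_\theta$.

Now choose $k$ by Theorem 1, for an exponent strictly between $\alpha$ and $\alpha_n$. Since $k\le K\le C_\theta k\log k$, inequality (3) follows after enlarging $\Lambda$. The last assertion follows from Lemma 1 and (3), applied with a slightly larger exponent. □

## C Technical Proofs in Section 4

### C.1 Proof of Theorem 3

We may assume $\alpha<1$. Since $\alpha$ can be decreased slightly, it suffices to prove the bounds up to a constant factor. Constants $c,C$ depend only on $m$, $\rho$, and $M_g$.

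Write $x=(W^{(1)},\dots,W^{(m)},s)\in(\mathbb R^2)^m\times\mathbb R$, and let $(Bx)_i:=\langle b,W^{(i)}\rangle$ with $b:=(0,M_g)$. On (4), scheme (PD) becomes
$$y^{k+1}=\tilde y^k+\rho Bx^k,\quad x^{k+1}=\operatorname{prox}_F(x^k-B^\top y^{k+1}),\quad\tilde y^{k+1}=\tilde y^k+Bx^{k+1}.\tag{12}$$

We prescribe the iterates first and recover $F$ afterwards. The next two lemmas describe a rotating block and the drifting coordinate $s$. They are proved after the theorem.

**Lemma 5** *There is $\varepsilon_0=\varepsilon_0(\rho)>0$ with the following property. Consider*
$$\xi_{k+1}+\kappa|\xi_{k+1}|\xi_{k+1}=(1-\rho\omega^2)\xi_k-\omega\zeta_k,\qquad\zeta_{k+1}=\zeta_k+\omega\xi_{k+1},\tag{13}$$
*and put $\varrho_k:=\|(\xi_k,\zeta_k)\|$. Suppose $\varrho_0>0$, $0<\omega\le\varepsilon_0$, and $0\le\kappa\varrho_0\le\varepsilon_0\omega$. Then, with $1/0:=\infty$:*

(a) *$\varrho_k\le C\min\{\varrho_0e^{-c\omega^2k},\,1/(\kappa k)\}$ for all $k$;*

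(b) *$\varrho_k\ge c\min\{\varrho_0,\,1/(\kappa k)\}$ for $k\le\omega^{-2}$;*

(c) *$\varrho_{k+1}\asymp\varrho_k$ and $|\xi_{k+1}-\xi_k|+\omega|\xi_k|\asymp\omega\varrho_k$.*

**Lemma 6** *Let $\sigma_k>0$, $k\ge1$, be summable, with $k\sigma_k$ nonincreasing. Define*
$$s_k:=\sum_{t>k}\sigma_t,\qquad\psi_k:=\sum_{t>k}\sigma_t\frac{\sigma_{t-1}+\sigma_t}2,\qquad E_0(l,k):=\psi_l-\psi_k-\sigma_k(s_l-s_k).$$
*Then $E_0(l,k)\ge0$ for $k,l\ge1$. Moreover, with $i:=\min\{k,l\}$:*

(a) *if $\max\{k,l\}\ge2i$, then $E_0(l,k)\ge i\sigma_{2i}^2/16$;*

(b) *if $i\le K<\max\{k,l\}$ and $\sigma_{K+1}\le\sigma_K/2$, then $E_0(l,k)\ge\frac12\sum_{t=K+1}^{\max\{l,K+1\}}\sigma_t^2$.*

*Proof of Theorem 3(a).* **Step 1: parameters.** By Lemma 2, some $q>1$ satisfies
$$q^{m-1}(\alpha-q/2)>1-\alpha,\qquad\alpha q^{m-1}>1.\tag{14}$$
Fix a small $\varepsilon\in(0,1/3)$, and then a large $T$. Put $T_j:=T^{q^j}$ for $j\ge0$. For $j\ge1$, define
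$$\omega_j:=T_j^{-1/2},\quad\nu_j:=T_{j-1}^{-\alpha},\quad r_j:=\frac{\nu_j}{\omega_j},\quad\kappa_j:=\omega_jT_j^{\alpha-1},\quad K_j:=\lceil T_j^{1+\varepsilon}\rceil.$$
These will be the frequency, initial speed, initial radius, damping, and final time of the $j$-th rotation. Set $K_j:=0$ for $j\le0$.

Since $r_j=T_{j-1}^{-(\alpha-q/2)}$, the inequalities (14) let us choose $\varepsilon$ and $T$ so that
$$T_j^{1-\alpha}r_{j+m}\le K_j^{-3\varepsilon},\qquad\nu_{j+m}\le K_j^{-1-3\varepsilon}.\tag{15}$$
In particular, $K_{j-m}<T_{j-1}$. The center of the $j$-th rotation will be $\mu_j:=\sum_{i\ge1}r_{j+im}\le2r_{j+m}$.

**Step 2: the blocks.** Choose a unit vector $e_j\in\mathbb R^2$ with $\langle b,e_j\rangle=\omega_j$. Define the convex function
$$F_j(W):=\tfrac{\kappa_j}3|\xi|^3-\mu_j\langle b,W\rangle\quad\text{if }W=\xi e_j,\qquad F_j(W):=+\infty\quad\text{if }W\notin\mathbb Re_j.$$

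*Phase $j$* consists of the indices $K_{j-m}<k\le K_j$ in the block numbered $j$ modulo $m$. During it, we generate the block's iterates $(W_k,y_k,\tilde y_k)$ by (12), with $F_j$ in place of $F$. For $1\le j\le m$, block $j$ starts at $W_0=0$ and $\tilde y_0=\mu_j+r_j$.

With $W_k=\xi_ke_j$ and $\zeta_k=\tilde y_k-\mu_j$, phase $j$ follows (13), with time counted from $K_{j-m}$. Its incoming point $W$ need not lie on $\mathbb Re_j$. The first step still has the form (13) if we define the initial value of $\xi$ by
$$(1-\rho\omega_j^2)\xi=\langle e_j,W\rangle-\rho\omega_j\langle b,W\rangle.$$

Suppose inductively that the incoming state $(W,\tilde y)$ is within $\nu_j$ of $(0,\mu_j+r_j)$. Then the initial radius lies in $[r_j/2,2r_j]$. Lemma 5 applies, because $\kappa_jr_j/\omega_j=T_j^{\alpha-1}r_j$ is small. For large $T$, it gives
$$\varrho_k\le Ce^{-cT_j^\varepsilon}\le\min\{\nu_{j+m},K_j^{-3}\}\qquad(K_j/2<k\le K_j).\tag{16}$$
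Since $\mu_j=\mu_{j+m}+r_{j+m}$, this closes the induction.

Put $v_k:=\omega_j\varrho_k$. Throughout phase $j$, including its first step, Lemma 5 gives
$$\|W_k\|+|y_k-\mu_j|\le C\varrho_k\le Cr_j,\qquad\|W_k-W_{k-1}\|\le Cv_k\le C\min\{\nu_j,\,T_j^{1-\alpha}/k\}.\tag{17}$$
For the last bound, either the elapsed time is at least $k/2$, or $k\le2T_{j-1}$ and hence $k\nu_j\le2T_j^{1-\alpha}$. Lemma 5(b) gives
$$v_k\ge c\min\{T_{j-1}^{-\alpha},\,T_j^{1-\alpha}/k\}\ge ck^{-\alpha}\qquad(T_{j-1}\le k\le T_j).\tag{18}$$

**Step 3: the convexity defect of a block.** For $k$ in phase $j$, set
$$G_k:=W_{k-1}-W_k-y_kb\in\partial F_j(W_k),\qquad\varphi_k:=F_j(W_k).$$
For two indices of the same block, let $E(l,k):=\varphi_l-\varphi_k-\langle G_k,W_l-W_k\rangle$. This is nonnegative if $k$ and $l$ belong to the same phase.

In general, $F_j(0)=0$ implies $\langle G_k,W_k\rangle\ge\varphi_k$. If $l$ belongs to phase $j'$, then $\varphi_l\ge-\mu_{j'}\langle b,W_l\rangle$. Hence
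$$E(l,k)\ge-\|W_l\|\big(\omega_{j'}|y_k-\mu_{j'}|+Cv_k\big).\tag{19}$$

Suppose the phases differ. Let $i:=\min\{k,l\}$ belong to phase $j$, and abbreviate $K:=K_j$, $r:=r_{j+m}$, and $\nu:=\nu_{j+m}$. We estimate (19) using (16) and (17).

- If $k<l$, the parenthesis is at most $C(v_k+\nu)$, and $\|W_l\|\le C\min\{r,(l-K)\nu\}$.
- If $l<k$, the parenthesis is at most $C\omega_jr$, and $\|W_l\|\le\varrho_l$.

In both cases,
$$-E(l,k)\le Cv_ir+C\nu\min\{r,(l-K)_+\nu\}.\tag{20}$$

**Step 4: the drift absorbs the defect.** Apply Lemma 6 to
$$\sigma_k:=2^{-\#\{j\ge1:\,K_j<k\}}\,k^{-1-\varepsilon},$$
and let $s_k$ be the last coordinate of $x^k$. Then $\sigma_{K_j+1}\le\sigma_{K_j}/2$. Given any $\lambda>0$, for large $T$ we also have $\sigma_t^2\ge\lambda K_j^{-3\varepsilon}t^{-2}$ for all $j\ge1$ and $t\le2K_j$.

We compare each term of (20) with $E_0(l,k)$.

- If $i\le K/2$, then $v_ir\le CK^{-3\varepsilon}/i$ by (15) and (17). Lemma 6(a) gives $E_0\ge c\lambda K^{-3\varepsilon}/i$.
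- If $i>K/2$, then $v_ir\le K^{-3}$ by (16). Lemma 6(b) gives $E_0\ge c\lambda K^{-2-3\varepsilon}$.
- By (15), the second term is at most $CK^{-2-3\varepsilon}\min\{K,(l-K)_+\}$. By Lemma 6(b), this is at most $CE_0/\lambda$.

For large $\lambda$, every block therefore satisfies $E(l,k)+E_0(l,k)/m\ge0$.

Let $\mathbf G_k$ collect the vectors $G_k$ of all blocks and the number $\sigma_k$. Let $\Phi_k$ be the sum of their values $\varphi_k$ and of $\psi_k$. We have shown that $\Phi_l\ge\Phi_k+\langle\mathbf G_k,x^l-x^k\rangle$ for all $k,l\ge1$. These data are bounded, so
$$F(x):=\sup_{k\ge1}\{\Phi_k+\langle\mathbf G_k,x-x^k\rangle\}$$
is finite, convex, and Lipschitz, and $\mathbf G_k\in\partial F(x^k)$.

Since $\mathbf G_k=x^{k-1}-x^k-B^\top y^k$, the prescribed sequence is the orbit of (12) for this single function $F$. Also $x^k\to0$ and $\mathbf G_k\to0$. Hence $0\in\partial F(0)$, and the origin is a saddle point.

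**Step 5: the residual.** Let $\mathbf g\in\partial F(x^k)$ attain $\operatorname{res}(x^k,y^k)$. Since $x^k=\operatorname{prox}_F(x^k+\mathbf g)$, we have $\|x^{k+1}-x^k\|\le\|\mathbf g+B^\top y^{k+1}\|$. Moreover, $y^{k+1}-y^k=Bx^k+\rho B(x^k-x^{k-1})$. Therefore
$$\|x^{k+1}-x^k\|+\|Bx^k\|\le C\operatorname{res}(x^k,y^k)+C\|B(x^k-x^{k-1})\|.\tag{21}$$

For $k\ge T$, let $\bar v$ be the largest $v_k$ among the blocks. By (18), $\bar v\ge ck^{-\alpha}$. By (16), a block attaining $\bar v$ is not at the last index of its phase. So Lemma 5(c) bounds the left-hand side of (21) below by $c\bar v$.

On the other hand, $\|B(x^k-x^{k-1})\|\le C\omega_1\bar v$. Within a phase, this holds because the displacement is parallel to $e_j$. At a first step, it holds because both endpoints lie on such lines and have norm at most $Cv_k$.

Since $\omega_1\to0$ as $T\to\infty$, we conclude that $\operatorname{res}(x^k,y^k)\ge c\bar v\ge ck^{-\alpha}$. □

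*Proof of Theorem 3(b).* Now $\alpha>3/4$. We use one block and leave any others at zero.

For each large $j$, let phase $j$ consist of the indices $4^j<k\le2\cdot4^j$, with
$$\omega_j:=2^{-j},\qquad r_j:=4^{-j(\alpha-1/2)},\qquad\kappa_j=\mu_j:=0.$$
Start each phase afresh at $W=0$ and $\tilde y=r_j$. Take $\sigma_k:=k^{-1-\varepsilon}$ with $0<\varepsilon<\alpha-3/4$. By Lemma 5, $\varrho_k\asymp r_j$ throughout phase $j$.

Let $k,l$ belong to different phases, the earlier one being $j$. Then (19) and Lemma 6(a) give
$$E(l,k)\ge-C\omega_jr_j^2=-C\,4^{-j(2\alpha-1/2)},\qquad E_0(l,k)\ge c\,4^{-j(1+2\varepsilon)}.$$
Their sum is nonnegative for large $j$. Define $F$ as before, taking the supremum over the indices in these phases.

Each phase is then an initial segment of an orbit of (12), and the starting points tend to the saddle point $0$. As in Step 5, the residual is at least $c\omega_jr_j=c\,4^{-j\alpha}$ during the first $4^j-1$ iterations. Given $N$, choose $j$ with $N<4^j\le4N$. □

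*Proof of Lemma 5.* Put $d_k:=\kappa|\xi_{k+1}|\xi_{k+1}+\rho\omega^2\xi_k$, so that $\xi_{k+1}=\xi_k-\omega\zeta_k-d_k$. By (13), $|\xi_{k+1}|\le2\varrho_k$. As long as $\varrho_k\le4\varrho_0$, we therefore have $|d_k|\le C\varepsilon_0\omega\varrho_k$. Each step is then a rotation through the angle $\omega$, up to an error $O(\varepsilon_0\omega\varrho_k)$. This gives (c) at such steps.

Let $P:=\lceil2\pi/\omega\rceil$, and suppose $\varrho_k\le2\varrho_0$. Accumulating the errors shows that, for some $\vartheta$ and all $0\le i\le P$,
$$\varrho_{k+i}=(1+O(\varepsilon_0))\varrho_k,\qquad\xi_{k+i}=\varrho_k[\cos(\vartheta+i\omega)+O(\varepsilon_0)].$$

The energy $I_k:=\varrho_k^2-\omega\xi_k\zeta_k$ satisfies the exact identity $I_k-I_{k+1}=d_k(\xi_k+\xi_{k+1})$. Both $|\cos|^3$ and $\cos^2$ have positive mean over a period. For small $\varepsilon_0$, it follows that
$$I_k-I_{k+P}\asymp P(\kappa\varrho_k+\omega^2)I_k=O(\varepsilon_0)I_k.$$
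Thus $I_{jP}$ decreases, and by induction $\varrho_{jP}\le2\varrho_0$ for all $j$.

The numbers $u_j:=I_{jP}^{-1/2}$ satisfy $u_{j+1}-u_j\asymp P(\kappa+\omega^2u_j)$. Hence
$$\max\{u_0e^{c\omega^2jP},\ u_0+c\kappa jP\}\le u_j\le(u_0+C\kappa jP)e^{C\omega^2jP}.$$
Since $\varrho_k\asymp1/u_{\lfloor k/P\rfloor}$ and $\kappa P\le Cu_0$, statements (a) and (b) follow. □

*Proof of Lemma 6.* By definition,
$$E_0(l,k)=\sum_{i<t\le\max\{k,l\}}\sigma_t\Big|\frac{\sigma_{t-1}+\sigma_t}2-\sigma_k\Big|.$$

For (a) with $k=i$, keep the terms $3i/2\le t\le2i$, where $\sigma_t\le\frac23\sigma_k$. For (a) with $l=i$, keep the terms $i<t\le\lceil3i/2\rceil$, where $\sigma_k\le\frac34\sigma_{t-1}$. In each case there are at least $i/2$ terms, each at least $\sigma_{2i}^2/8$.

For (b), keep the terms $K<t\le\max\{l,K+1\}$. Each is at least $\sigma_t^2/2$. □

### C.2 Proof of Theorem 4

Keep the parameters, phases, and drift of Appendix C.1. Replace each block by a variable $Z\in\mathbb C\cong\mathbb R^2$, started at $\mu_j+r_j$. In phase $j$, apply the resolvent of the continuous monotone map
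$$Z\mapsto(\mathrm i\omega_j+\kappa_j|Z-\mu_j|)(Z-\mu_j).$$

The radius $\varrho_k:=|Z_k-\mu_j|$ satisfies $\varrho_{k-1}=\varrho_k|1+\kappa_j\varrho_k+\mathrm i\omega_j|$. Hence
$$1/\varrho_k-1/\varrho_{k-1}\asymp\kappa_j+\omega_j^2/\varrho_{k-1},$$
and the bounds of Lemma 5(a) and (b) hold. The steps $a_k:=Z_{k-1}-Z_k$ satisfy $|a_k|\asymp v_k$ and $\langle a_k,Z_k-\mu_j\rangle\ge0$.

In case (a), let $k$ belong to phase $j$ and $l$ to a later phase of the same block. With the abbreviations of (20), we have $|Z_l-\mu_j|\le C\min\{r,(l-K)\nu\}$ and
$$-\langle a_k-a_l,Z_k-Z_l\rangle\le C(v_k+\nu)|Z_l-\mu_j|+C\nu\varrho_k.$$
Since $\nu\varrho_k\le v_kr$, this is bounded by the right-hand side of (20). In case (b), the same quantity is at most $C\omega_jr_j^2$.

The drift contributes $(\sigma_k-\sigma_l)(s_k-s_l)=E_0(l,k)+E_0(k,l)$, which absorbs these defects as in Appendix C.1. Thus the pairs $(z^k,z^{k-1}-z^k)$, with $z^k\in\mathbb C^m\times\mathbb R$, form a monotone set. Any maximally monotone extension $A$ has the prescribed proximal orbits, and $0\in A(0)$ because its graph is closed. The lower bounds on $v_k$ complete the proof. □

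## D Proof of Theorem 5

Let $b$ be the element of least norm in $A(x^k,y^k)$. The subgradient inequalities give
$$\mathcal L(x^k,y)-\mathcal L(x,y^k)\le\|b\|\,\|(x^k,y^k)-(x,y)\|.$$
The iterates are bounded by Appendix A.1. By Theorem 2, it suffices to bound each quantity by $C\|b\|$.

For (a), take $x=x^\star$ and maximize over the bounded set $\operatorname{dom}H^*$. For (b), take $y=y^\star$ and maximize over the bounded set $\operatorname{dom}F$.

For (c), the choice $(x,y)=(x^\star,0)$ gives $F(x^k)-F^\star\le C\|b\|$. The vector $g(x^k)+b^y$ is normal to $\mathcal K^*$ at $y^k$, so it lies in $-\mathcal K$. Hence $\operatorname{dist}(g(x^k),-\mathcal K)\le\|b\|$. Finally,
$$F(x^k)-F^\star\ge-\langle y^\star,g(x^k)\rangle\ge-\|y^\star\|\,\|b\|.\qquad\square$$
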